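\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Definition}{Definition}
\newtheorem*{Lemma}{Lemma}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\T{^{\rm T}}
\def\pr{{\rm pr}}
\def\var{{\rm var}}
\def\eps{\varepsilon}
\def\ip#1{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\bf Sufficient dimension reduction for super-efficient and honest estimation of average causal effect}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract}:
Under a dimension reduction model for the responses, imputation estimates an average causal effect with a variance below the nonparametric efficiency bound. This gain cannot be combined with fully uniform doubly robust inference. We determine how much uniformity has to be given up. Let the propensity score follow a single index model in a growing number $p$ of covariates, and call the part of its index orthogonal to the response indices the instrumental direction. For each law of the responses, however misspecified, inference may fail on a fraction $\exp(-p^\gamma)$ of the instrumental directions and must be uniformly valid everywhere else. For $\gamma<1/2$ we construct a doubly robust shrinkage estimator that meets this requirement and is asymptotically equivalent to imputation when the models hold. At normal covariates and errors we find the exact efficiency bound as a function of $\gamma$. It is a step function that starts at the variance of imputation, has steps at $\gamma=1/2,2/3,3/4,\dots$, and reaches the variance of augmented inverse probability weighting only in the limit $\gamma\to1$.

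\section{Introduction}

Adjusting for variables that affect the treatment but not the response can greatly inflate the variance of a causal effect estimator (Hahn 2004, de Luna et al.\ 2011). Sufficient dimension reduction of the response models discards such instruments. The resulting imputation (IMP) estimator can therefore beat the bound of Hahn (1998), which is attained by augmented inverse probability weighting (AIPW; Robins et al.\ 1994); see Luo et al.\ (2017). Imputation is biased when the reduction is wrong. Ghosh, Ma and de Luna (2018) proposed to shrink between IMP and AIPW in order to keep both the gain and double robustness. They closed by noting that the resulting inference should not be expected to be uniform.

This conflict has remained. Moosavi et al.\ (2023) review it as a dilemma between invalid intervals and inflated variance. Other super-efficient procedures are justified pointwise, or along perturbations that stay in an oracle submodel (Benkeser et al.\ 2020, van der Laan et al.\ 2023). There are also strong negative results. Inference after model selection is not uniform (Leeb and P\"otscher 2005), honest intervals can adapt very little (Armstrong and Koles\'ar 2018), and combinations of a restricted and an unrestricted estimator pay in worst case risk (Armstrong et al.\ 2025). In the causal problem, the worst case is a misspecification of the response tailored to the propensity score. These results do not say how many propensity scores a single response law can be tailored to.

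In this paper we answer that question for index models with unknown links. We construct a doubly robust estimator that has the variance of IMP when the models hold. For every response law, its Wald interval is valid outside a fraction $\exp(-p^\gamma)$ of the instrumental directions, where $\gamma<1/2$ is arbitrary. Confounding along the response indices is unrestricted. The exponent $1/2$ is sharp. For $1-1/k<\gamma<1-1/(k+1)$ with $k\ge2$, the best variance is that of weights balancing the polynomials of degree $k$ in the instrument, and we prove matching upper and lower bounds. The main device is to examine the bias that the estimator would have had under other instrumental directions. Taken together, these biases can be shown to be $o(n^{-1/2})$, although no single one can be estimated that precisely.

Validity for most directions, or on average, has precedents in results on projections (Diaconis and Freedman 1984, Hall and Li 1993), prediction after selection (Leeb 2009) and empirical Bayes intervals (Armstrong et al.\ 2022). Generic orientation of causal mechanisms is used by Janzing and Sch\"olkopf (2018). The scale $\sqrt p$ has the same origin as in the confidence balls of Li (1989). We know of no earlier efficiency theory of this kind for a causal effect.

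\section{Model and Dimension Reduction}

We observe $n$ independent copies of $(X,T,Y)$, where $X\in\mathbb R^p$, $T\in\{0,1\}$, $Y=Y_T$, and $T$ is independent of $(Y_0,Y_1)$ given $X$. Let $Q$ be the law of $(X,Y_0,Y_1)$, and put
\[
m(x,t)=E(Y_t\mid x),\quad \sigma_t^2(x)=\var(Y_t\mid x),\quad \pi(x,t)=\pr(T=t\mid x),\quad \chi=2t-1 .
\]
For functions of $(x,t)$ let $\ip{f,f'}=\sum_tE\{f(X,t)f'(X,t)\}$, with norm $\|\cdot\|$. The average causal effect is $D=\ip{\chi,m}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor.

The working models are
\[
m(x,t)=g_t(B\T x),\qquad {\rm logit}\,\pi(x,1)=\eta(\alpha\T x).
\]
Here $|\alpha|=1$, and $B$ is $p\times d$ with $d$ fixed, upper block $I_d$ and free lower block $B_L$. Separate indices for the two arms are covered by letting $B$ span both. The unknown links are represented by series $g_t=\sum_{j\le J}\nu_{tj}\phi_j$ and $\eta=\sum_{j\le J}\lambda_j\phi_j^*$. This gives functions $f_\theta(x,t)=g_t(B\T x)$ and $f^*_\zeta(x)=\eta(\alpha\T x)$, with $\theta=(\nu,B_L)\in\Theta$ and $\zeta=(\lambda,\alpha)\in\mathcal Z$. A model is called \emph{correct} if one of its members is uniformly within $1/n$ of $m$, or of ${\rm logit}\,\pi(\cdot,1)$, respectively. Let $\Psi_\theta=\partial f_\theta/\partial\theta$, and let $\Psi^*_\zeta$ be the gradient of $f^*_\zeta$ with $\alpha$ moving along the sphere.

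Fix a sequence $L$ with $\log n\le L=n^{o(1)}$. We write $x\prec y$ if $|x|\le L^Cy$ for a constant $C$ and all large $n$. We set $\eps=(p/n)^{1/2}$.

\subsection{Estimation of the Working Models}

Each auxiliary computation below uses its own subsample of size $\lfloor n/\log n\rfloor$. There are finitely many of these, and the remaining $n\{1-o(1)\}$ observations form the main sample. We obtain $\wh\theta$ and $\wh\zeta$ by least squares for $Y$ and for $T$, over $n^{-2}$-nets of $\Theta$ and $\mathcal Z$. Write $\wh m=f_{\wh\theta}$ and $\wh\Psi=\Psi_{\wh\theta}$, and let $\wh w(x,t)$ be the reciprocal of the fitted propensity score.

\subsection{The Instrumental Direction and Honesty}

Whether or not the response model is correct, let $\theta^\circ$ minimize $\|m-f_\theta\|$ over $\Theta$, and let $B^\circ$ be its index matrix. Both depend on $Q$ alone. Let $\mu_B$ be the uniform law on the unit vectors orthogonal to the columns of $B$. When the propensity model is correct, write
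\begin{equation}\label{dec}
\alpha=B^\circ\rho+sa,\qquad s\ge0,\quad |a|=1,\quad a\T B^\circ=0 .
\end{equation}
We call $a$ the \emph{instrumental direction}.

\begin{Definition}
Let $0<\gamma<1$. An estimator $\wh D$ with variance estimator $\wh V>0$ is \emph{$\gamma$-honest} on a class of laws if there are sets $\mathcal E_n(Q)$, with $\mu_{B^\circ}\{\mathcal E_n(Q)\}\le\exp(-p^\gamma)$, such that
\begin{equation}\label{clt}
\sup_x\big|\pr\{\sqrt n(\wh D-D)\le x\wh V^{1/2}\}-\Phi(x)\big|\to0
\end{equation}
uniformly over the laws in the class for which the propensity model is correct and either $s=0$ or $a\notin\mathcal E_n(Q)$.
\end{Definition}

The exceptional set may not depend on $\eta$, $\rho$ or $s$. There is no averaging over $Q$, so every local or global misspecification of the responses is covered. Empty exceptional sets give the usual uniform validity.

\section{Average Causal Effect: Estimators and Properties}

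Each estimator is the main sample average of
\begin{equation}\label{psi}
\psi=M(X,1)-M(X,0)+W(X,T)\{Y-M(X,T)\}
\end{equation}
for some fitted $M$ and $W$, and $\wh V$ is the sample variance of $\psi$. Given the auxiliary samples, the bias is $\ip{\pi W-\chi,\,m-M}$. We write $P_n$ for an auxiliary sample mean.

\subsection{Imputation and Weighting Estimators}

The estimator $\wh D_{\rm IMP}$ takes $M=\wh m$ and
\[
W=\wh\Psi\T\{P_n\wh\Psi\wh\Psi\T(X,T)\}^{-1}P_n\{\wh\Psi(X,1)-\wh\Psi(X,0)\}.
\]
This is the split sample form of imputation after one Gauss--Newton update of $\wh m$.

The estimator $\wh D_{\rm AIPW}$ takes $W=\chi\wh w$. Its $M$ is $\wh m$ plus the least squares fit of $Y-\wh m$ on $(\wh w-1)\Psi^*_{\wh\zeta}$. The added regression is a familiar device for doubly robust inference; compare van der Laan (2014).

\subsection{Intermediate Weights}

Let $U=B\T X$, let $Z$ be standard normal and independent of $X$, and put $\pi_t(u,z)={\rm expit}\{\chi\,\eta(\rho\T u+sz)\}$. For $k\ge1$, let $W_k(u,z,t)$ be the polynomial in $z$ of degree at most $k$ that solves
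\[
E\{\pi_t(u,Z)W_k(u,Z,t)Z^j\}=\chi E(Z^j),\qquad j=0,\dots,k .
\]
For $k=0$, let $e_t(u)=E\pi_t(u,Z)$, $\bar z_t(u)=E\{Z\pi_t(u,Z)\}/e_t(u)$ and $v_t(u)=E[\{Z-\bar z_t(u)\}^2\pi_t(u,Z)]$, and set
\begin{align*}
W_0(u,z,t)&=\chi/e_t(u)-\tau\T\nabla g_t(u)\{z-\bar z_t(u)\},\\
\tau&=\Big\{\sum_tE\,(v_t\nabla g_t\nabla g_t\T)(U)\Big\}^{-1}\sum_t\chi E\,(\bar z_t\nabla g_t)(U).
\end{align*}
The imbalance left by these weights has an expansion in the orthonormal Hermite polynomials $H_j$,
\[
\Delta(u,z,t)=\pi_t(u,z)W_k(u,z,t)-\chi=\sum_{j>k}d_j(u,t)H_j(z).
\]
For $k=0$ we have $d_1=\chi\bar z_t-v_t\tau\T\nabla g_t$. Hence, for every $k$,
\begin{equation}\label{orth}
\sum_tE\{d_1(U,t)\nabla g_t(U)\}=0 .
\end{equation}
Define
\begin{equation}\label{Vk}
V_k=\var\{m(X,1)-m(X,0)\}+\sum_tE\{\sigma_t^2(X)\pi_t(U,Z)W_k(U,Z,t)^2\}.
\end{equation}
For $k\ge1$, $W_k$ is the $\pi_t$-weighted projection of $\chi/\pi_t$ on polynomials of degree $k$. Thus $V_k$ increases to the value $V_\infty$ obtained with $W=\chi/\pi_t$. A nonconstant bounded function is not a polynomial, so $V_k<V_\infty$ whenever $s>0$ and $\eta$ is not constant. With normal covariates and a common constant error variance, $V_0\le V_1$, and $V_\infty$ is Hahn's bound.

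\subsection{The Shrinkage Estimator}

Fix $k\in\{0,2,3,\dots\}$. Treat $\xi=(\nu,\lambda,\rho,s,\tau)$ as a free parameter, with $\tau$ in a fixed ball large enough to contain the value above. Write $\Delta_{\xi,B,a}(x,t)=\Delta(B\T x,a\T x,t)$.

Let $\mathcal A$ consist of $1$, $\chi$, and the derivatives of orders 0, 1 and 2 of four families: $f_\theta$, the model propensity score, its reciprocal, and $\Delta_{\xi,B,a}$. Derivatives are taken in unit directions of the parameters, and each parameter varies in the convex hull of its range. Let $\mathcal F$ be the set of products of three elements of $\mathcal A$, and put $\|h\|_*=\sup_{f\in\mathcal F}|\ip{h,f}|$. A parameter grid of mesh $n^{-2}$ gives a finite subset $\mathcal F_n$.

Put $R=\wh w(X,T)\{Y-\wh m(X,T)\}$ and $r=\pi\wh w(m-\wh m)$. Then
\[
\ip{\pi\wh w-1,f}=E\{(\wh wf)(X,T)-f(X,0)-f(X,1)\},\qquad \ip{r,f}=E\{Rf(X,T)\}.
\]
The estimator $\wh D_k$ is defined as follows. The constants $C_1$ and then $C_2$ are chosen sufficiently large.

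\begin{description}
\item[Step 1.] Write $\wh\alpha=\wh B\wh\rho+\wh s\,\wh a$ as in (\ref{dec}), and estimate $\tau$ by plug-in. This gives $\wh\xi$. For each $a$, let $\wt\Delta_a$ be the residual function from the least squares regression of $\Delta_{\wh\xi,\wh B,a}$ on $\wh\Psi$, fitted at auxiliary points $(X_i,0),(X_i,1)$.

\item[Step 2.] Estimate $\|\pi\wh w-1\|_*$ and $\|r\|_*$ by maximizing absolute median-of-means estimates over $\mathcal F_n$, using $\lceil8\log(n\,\#\mathcal F_n)\rceil$ blocks. If the first estimate exceeds $L^{C_1}\eps$, return $\wh D_{\rm IMP}$. Otherwise, if the second does, return $\wh D_{\rm AIPW}$.

\item[Step 3.] Carry out the bias check described below. If it fails, or if $\wh s<1/L$, use (\ref{psi}) with $M=\wh m$ and $W=\chi\wh w$.

\item[Step 4.] Otherwise use (\ref{psi}) with $M=\wh m$ and
$W=\wh w\{\chi+\wt\Delta_{\wh a}-\int\wt\Delta_a\,d\mu_{\wh B}(a)\}$.
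\end{description}

\emph{The bias check for $k=0$.} Form the U-statistic with kernel
\[
R_1R_2\int\nabla_a\wt\Delta_a(X_1,T_1)\T\nabla_a\wt\Delta_a(X_2,T_2)\,d\mu_{\wh B}(a).
\]
The check passes if this is at most $L^{C_2}\sqrt p/n$.

\emph{The bias check for $k\ge2$.} Let ${\bf H}_j(x)$ be the normalized Hermite tensor, so that ${\bf H}_j(x)[a^{\otimes j}]=H_j(a\T x)$ for unit $a$. Let $\wh P$ project on the orthogonal complement of $\wh B$, and put $j_*=\lceil4(k+1)/c\rceil$, with $c$ as in C1 below. Take any $k<j\le j_*$, any decomposition $j=2\kappa+i+l$ into nonnegative integers, and any $u$ in a $1/n$-net of the unit sphere. Define the contraction
\begin{equation}\label{feat}
F(x)={\bf H}_j(x)\big[(\wh P/\sqrt p)^{\otimes\kappa}\otimes u^{\otimes i}\big]\in\mathbb R^{p^l}.
\end{equation}
Form the U-statistic whose kernel is the product of three factors. Two are the values of $R\,\wh d_j(\wh B\T X,T)$ at the two observations, truncated at $\pm\log n$. The third is $F(X_1)\T F(X_2)$, truncated at $\pm p^{l/2}(\log n)^{2j_*}$. The check passes if each such statistic is at most $L^{C_2}(p^{(l+1)/2}+p)/n$.

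\subsection{Asymptotic Properties}

We use the following conditions, with fixed constants $0<c<1<C$.
\begin{enumerate}[label=C\arabic*]
\item $n^c\le p\le n^{1/4}$, $\pi\ge c$, $\sigma_t^2\ge c$ and $E\{\exp(Y_t^2/C)\mid X\}\le2$.

\item $E\exp\{(u\T X)^2/C\}\le2$ for unit $u$, and $E(X\T AX-{\rm tr}A)^2\le C|A|^2$ for every matrix $A$.

\item (a) $\phi_1=1$, and $\Theta$ and $\mathcal Z$ are compact. The numbers $J$, $|\nu|$, $|\lambda|$ and the supremum norms of the basis functions and their derivatives of each fixed order are $\prec1$. The matrix $B$, the links and their first two derivatives are bounded by $C$.

(b) On $\Theta$ we have $|\theta-\theta'|\prec\|f_\theta-f_{\theta'}\|$, and $|v|\prec\|v\T\Psi_\theta\|$ for all $v$. The same holds for $f_\zeta^*$ and $\Psi^*_\zeta$. Also $\sum_tE(\nabla g_t\nabla g_t\T)(B\T X)\ge cI_d$.

(c) Functions of $B\T X$ with supremum and Lipschitz norms at most one are, uniformly, within $o(1)$ in $L^2$ of the span of the $\phi_j(B\T X)$.

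\item The law of $X$ has a density, bounded by $C$, relative to $N(0,I_p)$.
\end{enumerate}
C2 holds, for example, for independent standardized sub-Gaussian covariates. C3 asks that the working models be smooth and identifiable. It does not involve the true $m$ or $\pi$, and it is verified for a class of unknown links in Section \ref{links}. C4 is used only for $k\ge2$. The covariate law is unknown throughout.

\begin{Theorem}\label{th1}
Under C1--C3, $\wh D_0$ is $\gamma$-honest for every $\gamma<1/2$. Under C1--C4, and for $k\ge2$, $\wh D_k$ is $\gamma$-honest for every $\gamma<1-1/(k+1)$. In both cases, (\ref{clt}) also holds uniformly over all laws for which the response model is correct, with an arbitrary propensity score and no exceptional set.
\end{Theorem}

\begin{Theorem}\label{th2}
The exceptional sets in Theorem \ref{th1} can be chosen so that the following holds uniformly when both models are correct, $s\ge c$ and $a\notin\mathcal E_n(Q)$. The variance estimator of $\wh D_k$ satisfies $\wh V=V_k+o_p(1)$, and $\wh D_0=\wh D_{\rm IMP}+o_p(n^{-1/2})$.
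\end{Theorem}

For the converse, suppose that $n^c\le p\le n^{1/4}$ and that C3 holds for standard normal covariates. Fix links $g_0,g_1,\eta$ that are bounded together with two derivatives. Suppose that the working models approximate these links and their gradients within $1/n$, in combination with any $B_L$ near zero and any $\alpha$. Let $\mathcal P_N$ be the class of laws in which
\begin{itemize}[nosep]
\item $X$ has a density between $1/2$ and $2$ relative to $N(0,I_p)$;
\item $Y_t$ given $X$ is normal, with variance $\sigma^2$ and any mean bounded by $1+\sup|g_t|$;
\item the propensity score has link $\eta$ and any index.
\end{itemize}
This class satisfies C1--C4.

Let $B_*=(I_d,0)\T$, and fix $\rho$ and $s>0$ with $|\rho|^2+s^2=1$. Let $\mathbb P_0$ be the following mixture of laws under which both models are correct. The covariates are standard normal, $\alpha=B_*\rho+sa$ with $a\sim\mu_{B_*}$, and $m(x,t)=g_t(B\T x)$, where $B_L$ has independent $N(0,n^{-1}\log^2n)$ entries. The small spread of $B$ rules out super-efficiency at a single value of $B$. We evaluate $V_k$ at $B_*$.

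\begin{Theorem}\label{th3}
Let $(\wh D,\wh V)$ be any estimator that is $\gamma$-honest on $\mathcal P_N$. Suppose that $k=0$, or that $k\ge2$ and $\gamma>1-1/k$. Then for all $x>0$,
\[
\limsup_{n\to\infty}\mathbb P_0\big(\sqrt n|\wh D-D|\le x\big)\le\pr\{|N(0,V_k)|\le x\}.
\]
\end{Theorem}

The three theorems give the exact efficiency bound for $\gamma$-honest inference at $\mathbb P_0$.
\begin{center}
\begin{tabular}{c|ccccc}
$\gamma$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $\cdots$ & $\gamma\to1$\\ \hline
bound & $V_0$ (IMP) & $V_2$ & $V_3$ & $\cdots$ & $V_\infty$ (AIPW)
\end{tabular}
\end{center}

Honesty can also be read in terms of information. Draw $Q$ and a correctly specified propensity score jointly from any prior. Let $I$ be the mean Kullback--Leibler divergence of the law of $a$ given $Q$ from $\mu_{B^\circ}$. The data processing inequality gives $\pr\{a\in\mathcal E_n(Q)\}\le(I+\log2)/p^\gamma$. Coverage is therefore asymptotically nominal whenever the response mechanism carries $o(p^\gamma)$ nats of information about the instrumental direction.

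\section{Examples}

\subsection{Unknown Smooth Links}\label{links}

Consider links $G\{\Phi(u_1),\dots,\Phi(u_d)\}$, where $G\in C^\infty([0,1]^d)$ obeys a prescribed bound on the derivatives of each order. Take $\eta$ of the same form with one argument. Assume that, at standard normal arguments, $\sum_tE\nabla g_t\nabla g_t\T\ge cI_d$ and $E\eta'\ge c$. Use products of Legendre polynomials in the $\Phi(u_i)$ as bases. The coefficients decay faster than every power, so $J=n^{o(1)}$ terms approximate the links and two derivatives within $1/n$. Let the parameter sets be the closures of the truncated coefficient vectors, combined with all bounded $B_L$ and all unit $\alpha$. Then C3(a) holds with $L=\max(J,\log n)$, and C3(c) follows from the Weierstrass theorem.

We check C3(b) for $X\sim N(0,I_p)$; a density ratio bounded above and below changes only the constants. The density of $U$ is at least a constant times the standard normal one, so the basis is well conditioned. The covariance of the lower $p-d$ coordinates of $X$ given $U$ is $(I+B_LB_L\T)^{-1}$. Hence $\|v\T\Psi_\theta\|$ controls first the index part of $v$ and then its link part.

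Next let $\vartheta$ be the largest principal angle between $B$ and $B'$. Expand $g_t(B\T x)$ in Hermite polynomials of the principal coordinates, with coefficients $g_{t,i}$, where the first coordinate belongs to $\vartheta$. Its squared distance from all functions of $B'^{\rm T}x$, summed over $t$, is at least
\[
\sin^2\vartheta\sum_{t,\,i_1>0}g_{t,i}^2\ \ge\ \sin^2\vartheta\,\Big(\sum i_1g_{t,i}^2\Big)^2\Big/\sum i_1^2g_{t,i}^2\ \gtrsim\ |B-B'|^2 .
\]
The last step uses the lower bound on the gradient and the upper bounds on two derivatives. This controls $B-B'$, and then $\nu-\nu'$. The propensity model is treated in the same way, using $E\{X\eta(\alpha\T X)\}=\alpha E\eta'(Z)$ to control $\alpha$.

\subsection{The Size of the Gain}

Take $\rho=0$ and $\sigma=1$. Let the propensity score be a smooth approximation to $0.99$ for $z>0$ and $0.01$ for $z<0$. Put $A=\{0.98E\max(Z,0)\}^2$. In the limit of the approximation, the last term of (\ref{Vk}) is $4/(1-4A)\approx10.3$ for $k=1$ and $4(1-2A)/(1-6A)\approx33.5$ for $k=2$. This part of the variance is thus at most 10.3 for $\gamma<1/2$ and is 33.5 for $1/2<\gamma<2/3$, against 101.0 for AIPW.

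\subsection{Why One Comparison Is Not Enough}

With normal covariates, add $\eps\,d_1(U,t)\,b\T X$ to a correct response model, where $b\perp B$ is a fixed unit vector. The weight $W_0$ then has bias $\eps\|d_1\|^2a\T b$, which is of order $n^{-1/2}$ for typical $a$. The standard error of the difference between IMP and AIPW has the same order. A shrinkage weight based on that difference therefore cannot reliably detect the problem. In contrast, the squared gradient of this bias in $a$ has order $p/n$, far above the threshold in Step 3.

\section{Discussion}

With many covariates, the failure of uniformity that accompanies super-efficiency can be confined to an exponentially small set of instrumental directions. The size allowed for that set determines the attainable variance. Smallness is measured by the uniform law, so the guarantee is meant for treatment assignment driven by many covariates. It gives no protection when a few covariates dominate both the instrument and the misspecification. Theorem \ref{th3} shows that protection against every alignment costs the whole gain.

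The estimators use searches over nets, and we make no claim about computing time or small sample performance. The range $p\le n^{1/4}$ and the smoothness of the links were chosen to keep the proofs short. The bound at the points $\gamma=1-1/k$, and propensity scores with several indices, are left open.

\section*{References}
{\small
\begin{description}[nosep]
\item Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162. arXiv:1304.1826.
\item Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1.
\item Armstrong, T., Kline, P. and Sun, L. (2025). Adapting to misspecification. \emph{Econometrica} 93.
\item Armstrong, T. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.
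\item Armstrong, T., Koles\'ar, M. and Plagborg-M{\o}ller, M. (2022). Robust empirical Bayes confidence intervals. \emph{Econometrica} 90.
\item Benkeser, D., Cai, W. and van der Laan, M. (2020). A nonparametric super-efficient estimator of the average treatment effect. \emph{Statist. Sci.} 35.
\item Bobkov, S., Chistyakov, G. and G\"otze, F. (2017). Second order concentration on the sphere. \emph{Commun. Contemp. Math.} 19.
\item de Luna, X., Waernbaum, I. and Richardson, T. (2011). Covariate selection for the nonparametric estimation of an average treatment effect. \emph{Biometrika} 98.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.
\item Ghosh, T., Ma, Y. and de Luna, X. (2018). Sufficient dimension reduction for feasible and robust estimation of average causal effect. arXiv:1811.01992.
\item Gin\'e, E., Lata{\l}a, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. \emph{High Dimensional Probability II}. arXiv:math/0003228.
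\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} 66.
\item Hahn, J. (2004). Functional restriction and efficiency in causal inference. \emph{Rev. Econ. Statist.} 86.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.} 21.
\item Janzing, D. and Sch\"olkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. \emph{J. Causal Inference} 6.
\item Lata{\l}a, R. (2006). Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.} 34.
\item Leeb, H. (2009). Conditional predictive inference post model selection. \emph{Ann. Statist.} 37.
\item Leeb, H. and P\"otscher, B. (2005). Model selection and inference: facts and fiction. \emph{Econometric Theory} 21.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17.
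\item Luo, W., Zhu, Y. and Ghosh, D. (2017). On estimating regression-based causal effects using sufficient dimension reduction. \emph{Biometrika} 104.
\item Montanari, A., Reichman, D. and Zeitouni, O. (2015). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. \emph{Adv. Neural Inf. Process. Syst.} 28.
\item Moosavi, N., H\"aggstr\"om, J. and de Luna, X. (2023). The costs and benefits of uniformly valid causal inference with high-dimensional nuisance parameters. \emph{Statist. Sci.} 38. arXiv:2105.02071.
\item Pfanzagl, J. (1970). On the asymptotic efficiency of median unbiased estimates. \emph{Ann. Math. Statist.} 41.
\item Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
\item van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.
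\item van der Laan, M. (2014). Targeted estimation of nuisance parameters to obtain valid statistical inference. \emph{Int. J. Biostat.} 10.
\end{description}}

\section*{Appendix}
\setcounter{subsection}{0}\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Preliminary Bounds}\label{prelim}

Bounds on random quantities hold with probability tending to one, uniformly over the laws considered. Each auxiliary sample is analysed conditionally on the earlier ones. Since $L\to\infty$, Markov's inequality turns a $\prec$ bound on a moment into such a bound. We write $O_\prec(y)$ for a term whose norm is $\prec y$. Put $\delta_n=p^{3/2}/n$, so that $\eps^2\le\delta_n\le n^{-5/8}$.

\emph{Step 2.} Each element of $\mathcal F$, and each of its unit parameter derivatives, is bounded by $O_\prec(1)$ times a fixed polynomial in boundedly many linear forms $u\T x$ with $|u|\le C$. By C2 its moments of each fixed order are $\prec1$. Thus $\|h\|_*\prec\|h\|$, and Taylor expansions in the parameters hold in each fixed moment norm with constants $\prec1$. Also $\mathcal F_n$ is a $1/n$-net of $\mathcal F$, and $\log\#\mathcal F_n\prec p$. Chebyshev's inequality within blocks, Hoeffding's inequality across blocks and a union bound show that both estimates in Step 2 have error $\prec\eps$.

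\emph{Initial fits.} Suppose the response model is correct. A candidate at distance $y$ from $m$ has an excess squared loss with mean at least $cy^2$, satisfying Bernstein's moment condition with variance $O(y^2)$. A union bound over the net gives $\|\wh m-m\|\prec\eps$, and C3(b) gives $|\wh\theta-\theta^\circ|\prec\eps$. In the same way $|\wh\zeta-\zeta|\prec\eps$ when the propensity model is correct. We fix $C_1$ so large that Step 2 does not reject a correct model.

\emph{Regressions.} Each linear regression that we use has the form $\wh\beta=\wh\Gamma^{-1}\wh y$ in dimension $O(p)$. Its population version $\beta=\Gamma^{-1}y$ has $\|\Gamma^{-1}\|_{\rm op}\prec1$ and $|\beta|\prec1$. Summing variances over coordinates gives $E|\wh\Gamma-\Gamma|^2\prec p^2/n$ and $E|\wh y-\wh\Gamma\beta|^2\prec\eps^2$. Therefore
\begin{equation}\label{reg}
\|\wh\Gamma^{-1}\|_{\rm op}\prec1,\qquad|\wh\beta-\beta|\prec\eps .
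\end{equation}

\emph{Quadratic statistics.} Let a random element $S$ of a Hilbert space have mean $v$ and second moment operator $\Sigma$, with $\|\Sigma\|_{\rm op}\prec1$ and ${\rm tr}\,\Sigma\prec N$. The U-statistic $\wh{\mathcal U}$ whose kernel is the inner product of $S_1$ and $S_2$ has mean $|v|^2$. Its variance is $\prec v\T\Sigma v/n+{\rm tr}(\Sigma^2)/n^2$. Hence
\begin{equation}\label{ustat}
\wh{\mathcal U}-|v|^2\prec|v|/\sqrt n+\sqrt N/n .
\end{equation}

\emph{The sphere.} For functions of $a$, $\|\cdot\|_q$ is the norm in $L^q(\mu_{B^\circ})$. The logarithmic Sobolev inequality on the sphere implies that, for Lipschitz $f$ and $q\ge2$,
\begin{equation}\label{sob}
\Big\|f-\int f\,d\mu_{B^\circ}\Big\|_q\lesssim(q/p)^{1/2}\,\big\||\nabla f|\big\|_q
\end{equation}
(Aida and Stroock 1994). From now on $q=2p^\gamma$.

\subsection{Proof of Theorem \ref{th1}}

Write $h=m-\wh m$. Let $\wh\Pi$ and $\Pi^\circ$ be the orthogonal projections, for $\ip{\cdot,\cdot}$, on the spans of $\wh\Psi$ and $\Psi_{\theta^\circ}$.

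\emph{(i) Reduction to the bias.} In every branch $E\psi^4\prec1$, by (\ref{reg}). Also $\ip{\pi W,\chi}=2+o(1)$. For IMP this follows from (\ref{reg}), because $\chi$ lies in the span of $\wh\Psi$. In the other branches it follows from $\|\pi\wh w-1\|_*\prec\eps$ and the near orthogonality of the regression residuals to $\chi$. By the Cauchy--Schwarz inequality, $\var\,\psi\ge c\ip{\pi,W^2}\ge3c$. Given the auxiliary samples, the Berry--Esseen theorem applies and $\wh V/\var\,\psi\to1$. It remains to show that the conditional bias is $o(n^{-1/2})$.

\emph{(ii) A model is rejected.} If Step 2 returns IMP, the propensity model is wrong, so the response model is correct. Then $h=\wh\Psi\T v+O_\prec(\eps^2)$ with $|v|\prec\eps$. The normal equations and (\ref{reg}) give $|\ip{\pi W-\chi,\wh\Psi}|\prec\eps$. The bias is therefore $\prec\eps^2$.

If Step 2 returns AIPW, the propensity model is correct. Then
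\[
\chi(\wh w-1/\pi)=(\wh w-1)\,v\T\Psi^*_{\wh\zeta}+O_\prec(\eps^2),\qquad|v|\prec\eps .
\]
The added regression gives $|\ip{\pi(m-M),(\wh w-1)\Psi^*_{\wh\zeta}}|\prec\eps$. The bias is again $\prec\eps^2$.

\emph{(iii) Neither model is rejected.} Now $\|\pi\wh w-1\|_*+\|r\|_*\prec\eps$. We claim that
\begin{equation}\label{rh}
\|r-h\|\prec\eps,\qquad\|h\|_*\prec\eps,\qquad\sup_{f\in\mathcal A}|\ip{r-h,f}|\prec\eps^2 .
\end{equation}
Indeed $r-h=(\pi\wh w-1)h$. Both factors are bounded, and the one belonging to the correct model has norm $\prec\eps$. This proves the first two bounds. Integrate the derivative along the segment from the estimated to the true parameter. Up to $O_\prec(1/n)$, this writes that factor as $O_\prec(\eps)$ times an average of products of two elements of $\mathcal A$. The other factor has $\|\cdot\|_*\prec\eps$, which proves the third bound.

Taking $f=\chi$ shows that the estimator of Step 3 has bias $\prec\eps^2$. The bias in Step 4 is
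\[
\wt b(\wh a)-\int\wt b\,d\mu_{\wh B}+O_\prec(\eps^2),\qquad\text{where }\wt b(a)=\ip{r,\wt\Delta_a}.
\]
Put $\wh h=(I-\wh\Pi)h$ and $\wh b(a)=\ip{\wh h,\Delta_{\wh\xi,\wh B,a}}$. By (\ref{rh}), $\ip{r,(I-\wh\Pi)f}=\ip{\wh h,f}+O_\prec(\eps^2)$ uniformly over $f\in\mathcal A$. Replacing $\wh\Pi$ by the empirical projection adds at most $\|r\|_*$ times the error in the coefficients. This error is $\prec\eps$ for one function. For the $p$ partial derivatives in $a$ together, it is $\prec\sqrt p\,\eps$ in mean square over $a$. Thus
\begin{equation}\label{bb}
|(\wt b-\wh b)(\wh a)|+\Big|\int(\wt b-\wh b)\,d\mu_{\wh B}\Big|+\Big(\int|\nabla\wt b-\nabla\wh b|^2d\mu_{\wh B}\Big)^{1/2}\prec\delta_n .
\end{equation}
If the response model is correct, then $\|\wh h\|\prec\eps^2$, so the bias is $\prec\delta_n$. This proves the last assertion of the theorem. From now on the propensity model is correct and Step 4 is reached.

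\emph{(iv) A residual that depends only on $Q$.} The function $\wh h$ depends on $a$ through the data, so it cannot be used to define the exceptional set. Put $f^\circ=f_{\theta^\circ}$ and $h^\circ=(I-\Pi^\circ)(m-f^\circ)$. Since $\theta^\circ$ is a minimizer,
\[
|\theta^\circ-\wh\theta|^2\prec\|f^\circ-\wh m\|^2\le2\ip{h,f^\circ-\wh m}\le2\|h\|_*|\theta^\circ-\wh\theta| .
\]
Hence $|\theta^\circ-\wh\theta|\prec\eps$ and $\|m-f^\circ\|_*\prec\eps$. The coefficient vectors of $\wh\Pi h$ and $\Pi^\circ(m-f^\circ)$ are then $\prec\eps$, and so is $\|h^\circ\|_*$. By Taylor expansion,
\[
\wh h-h^\circ=f^\circ-\wh m+\Pi^\circ(m-f^\circ)-\wh\Pi h
\]
is within $O_\prec(\eps^2)$ of the span of $\wh\Psi$. Moreover
$|\ip{\wh\Psi,\wh h-h^\circ}|=|\ip{\wh\Psi-\Psi_{\theta^\circ},h^\circ}|\le|\wh\theta-\theta^\circ|\,\|h^\circ\|_*$.
Together with (\ref{rh}), this gives
\begin{equation}\label{anchor}
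\|\wh h-h^\circ\|\prec\eps^2,\qquad\|r-h^\circ\|\prec\eps .
\end{equation}
The norm of $h^\circ$ itself is bounded, but need not be small.

Let $\Xi$ be a fixed $1/n$-net of the range of $\xi$. Since $J\prec1$, we have $\log\#\Xi\prec1$. For $\xi\in\Xi$ define $b_\xi(a)=\ip{h^\circ,\Delta_{\xi,B^\circ,a}}$, and put
\begin{equation}\label{exc}
\mathcal E_n(Q)=\bigcup_f\{a:|f(a)|>e\|f\|_q\},
\end{equation}
where $f$ runs over the functions $b_\xi-\int b_\xi\,d\mu_{B^\circ}$, $\xi\in\Xi$. This set depends only on $Q$. By Markov's inequality its measure is at most $e^{-q}\#\Xi\le\exp(-p^\gamma)$ for large $n$.

Now let $\xi$ be the net point nearest $\wh\xi$. By (\ref{anchor}) and $\|h^\circ\|_*\prec\eps$,
\begin{equation}\label{close}
|\wh b(a_1)-b_\xi(a_2)|+|\nabla\wh b(a_1)-\nabla b_\xi(a_2)|\prec\eps^2\quad\text{whenever }|a_1-a_2|\prec\eps .
\end{equation}
A rotation within $O_\prec(\eps)$ of the identity carries $\mu_{B^\circ}$ to $\mu_{\wh B}$. Also $|\wh a-a|\prec\eps$, because $\wh s\ge1/L$. The bias is therefore $b_\xi(a)-\int b_\xi\,d\mu_{B^\circ}+O_\prec(\delta_n)$. For $a\notin\mathcal E_n(Q)$, it suffices to show that a passed check implies
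\begin{equation}\label{goal}
\sqrt n\,\Big\|b_\xi-\int b_\xi\,d\mu_{B^\circ}\Big\|_q\to0 .
\end{equation}

\emph{(v) The case $k=0$.} Apply (\ref{ustat}) to $S=\{a\mapsto R\,\nabla_a\wt\Delta_a(X,T)\}$ in $L^2(\mu_{\wh B};\mathbb R^p)$, whose mean is $\nabla\wt b$. Each unit directional derivative of $\wt\Delta_a$ has fourth moment norm $\prec1+e(a)$, where $e(a)$ is the coefficient error in (iii) and $\int e^2d\mu_{\wh B}\prec p\eps^2\le1$. Minkowski's inequality gives $\|\Sigma\|_{\rm op}\prec1$, and summing over coordinates gives ${\rm tr}\,\Sigma\prec p$. A passed check thus implies $\int|\nabla\wt b|^2d\mu_{\wh B}\prec\sqrt p/n$. By (\ref{bb}) and (\ref{close}), $\||\nabla b_\xi|\|_2^2\prec\sqrt p/n$.

On the unit ball, the Hessian of $b_\xi$ has operator norm at most $\|h^\circ\|_*\prec\eps$. Apply (\ref{sob}) first to $b_\xi$ and then to $|\nabla b_\xi|$, in the spirit of Bobkov et al.\ (2017). The left side of (\ref{goal}) is
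\[
\prec(q/p)^{1/2}p^{1/4}+(q/p)\,p^{1/2}=(q/\sqrt p)^{1/2}+q/\sqrt p .
\]
For $\gamma<1/2$ this vanishes at a polynomial rate.

\emph{(vi) The case $k\ge2$.} We may assume $\gamma\ge1/2$. Put $y=q/p$, so that $1/p\le y^2$ and $py^{k+1}$ vanishes at a polynomial rate. For unit $a\perp B^\circ$,
\[
b_\xi(a)=\sum_{k<j\le j_*}A_j[a^{\otimes j}]+\ip{h^\circ,\Delta^>_a},\qquad
A_j=\sum_tE\{h^\circ(X,t)\,d_j(B^{\circ{\rm T}}X,t)\,{\bf H}_j(X)\},
\]
where $\Delta_a^>$ collects the Hermite terms of degree above $j_*$.

We first bound the remainder. Under the normal law, $\Delta^>_a$ and $\Delta^>_{a'}$ have inner product $O(|a\T a'|^{j_*})$. Let $\varphi$ have norm one in the dual of $L^q(\mu_{B^\circ})$. By C4 and H\"older's inequality,
\[
\Big\|\int\varphi(a)\Delta_a^>d\mu_{B^\circ}\Big\|^2\lesssim\iint|\varphi(a)\varphi(a')|\,|a\T a'|^{j_*}d\mu_{B^\circ}d\mu_{B^\circ}\lesssim y^{j_*/2}.
\]
Here we used that $\sqrt p\,a\T a'$ is sub-Gaussian. By duality the remainder has $L^q$ norm $O(y^{j_*/4})=O(1/n)$.

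Next consider a feature (\ref{feat}). Under the normal law, each of its unit linear combinations has second moment at most one. Thus $F(X_1)\T F(X_2)$ is a polynomial of degree $2j$ with $L^2$ norm at most $p^{l/2}$. By Gaussian hypercontractivity, C4 and C1, the truncations change the kernel in $L^2$ by less than any power of $1/n$. So (\ref{ustat}) applies with $N=p^l$. For each of the finitely many $(\kappa,i,l)$, use it at the one net point $u$ that maximizes $|v|$. A passed check then bounds that maximum. Replacing $r$, $\wh d_j$, $\wh B$ and $\wh P$ by $h^\circ$, $d_j$, $B^\circ$ and the corresponding projection $P^\circ$ changes $v$ by $O_\prec(\eps)$, by (\ref{anchor}). Hence
\begin{equation}\label{tens}
\sup_{|u|=1}\big|A_j[(P^\circ/\sqrt p)^{\otimes\kappa}\otimes u^{\otimes i}]\big|^2\prec(p^{(l+1)/2}+p)/n .
\end{equation}

We now use Theorem 1.3 of Adamczak and Wolff (2015), which extends Lata{\l}a (2006). For a polynomial $f$ of degree $j$ in a standard normal vector $G$, and $q\ge2$,
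\[
\|f(G)-Ef(G)\|_{L^q}\le C_j\sum_{j'=1}^j\sum_{\mathcal J}q^{\#\mathcal J/2}\|E\nabla^{j'}f(G)\|_{\mathcal J}.
\]
Here $\mathcal J$ runs over the partitions of $\{1,\dots,j'\}$, and $\|A\|_{\mathcal J}$ is the largest inner product of $A$ with a product of unit tensors, one for each block.

Take $G$ standard normal in the range of $P^\circ$, and $f(G)=A_j[G^{\otimes j}]$. The expected derivative vanishes unless $j'=j-2\kappa$. In that case it is a constant times the restriction of $A_j[(P^\circ)^{\otimes\kappa}]$. A partition with $i$ singletons has at most $i+l/2$ blocks, where $l=j'-i$. By polarization, its squared norm is at most a constant times $p^\kappa$ times the left side of (\ref{tens}). The mean of $f$ is the case $i=l=0$.

The variables $|G|$ and $G/|G|$ are independent, and $\||G|^j\|_{L^q}\ge(p-d)^{j/2}$. Therefore
\[
n\,\|A_j[a^{\otimes j}]\|_q^2\prec\max_{2\kappa+i+l=j}p^{\kappa-j}q^{i+l/2}(p^{(l+1)/2}+p)
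=\max_{2\kappa+i+l=j}p^{-\kappa}y^{i+l/2}(p^{1/2}+p^{1-l/2}).
\]
A term with $l\ge1$ is at most $2(py^j)^{1/2}$. A term with $l=0$ is at most $2py^j$, because $p^{-\kappa}\le y^{2\kappa}$. Since $j\ge k+1$, (\ref{goal}) follows. \qed

\subsection{Proof of Theorem \ref{th2}}

\emph{(i) Step 4 is reached.} Neither model is rejected, $\wh s\ge1/L$ and $\|r\|\prec\eps$. For $k=0$, (\ref{bb}) and $\|\wh h\|\prec\eps^2$ give $|v|\prec\delta_n$ in (\ref{ustat}). The check therefore passes if $C_2$ is large.

For $k\ge2$ we need a union bound over $\exp\{O(p\log n)\}$ statistics. Put $N=p^l$ and $z=p\log^2n$. The truncated kernel has supremum norm $\prec\sqrt N$ and, as an integral operator, norm $\prec1$. In its Hoeffding decomposition the mean is $\prec\eps^2$. The kernel of the linear part has $L^2$ norm $\prec\eps$ and supremum norm $\prec\eps\sqrt N$, because $\|r\|\prec\eps$. By Bernstein's inequality the linear part is $\prec\eps^2+\eps\sqrt Np/n$, except with probability $2e^{-z}$.

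For the degenerate part we use Theorem 3.3 of Gin\'e et al.\ (2000), with decoupling. Let a symmetric canonical kernel have supremum norm $K_\infty$ and operator norm $K_{\rm op}$. Its U-statistic on $n'$ observations is bounded by a constant times
\[
K_\infty z^{1/2}/n'+K_{\rm op}z/n'+K_\infty(z/n')^{3/2}+K_\infty(z/n')^2,
\]
except with probability $O(e^{-z})$. Since $p^2\le n$, all the terms obtained are $\prec(\sqrt{Np}+p)/n$. The check passes if $C_2$ is large.

\emph{(ii) Typical directions.} We need a quantitative form of the near normality of projections.

\begin{Lemma}
Assume C2. Let $F(x,z,t)$ satisfy $|F|+|\partial_zF|\le C(1+|z|)^C$ and $EF(x,Z,t)=0$. Put $F_1(x,t)=E\{ZF(x,Z,t)\}$ and $F_a(x,t)=F(x,a\T x,t)$. Let $\Psi$ have $O(p)$ components, with $\|v\T\Psi\|\prec|v|$ for all $v$. Then
\[
\big\||\ip{\Psi,F_a}|\big\|_q\prec p^{-1/2}\Big|\sum_tE\{(\Psi F_1)(X,t)X\T\}\Big|+p^{-1/4}+(q/p)^{1/2}.
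\]
\end{Lemma}

\begin{proof}
The function $a\mapsto|\ip{\Psi,F_a}|$ has Lipschitz constant $\prec1$. By (\ref{sob}) it is enough to bound its $L^2$ norm. The part $F_1z$ contributes the first term, so assume $F_1=0$ and fix $t$.

Write $a=G/|G|$ as before, and $x_\perp=P^\circ x$. Replace $F_a$ by $1(|x_\perp|^2\ge p/2)\,F(x,G\T x_\perp/|x_\perp|,t)$. By C2, $|X_\perp|^2/p$ is within $O(p^{-1/2})$ of one in $L^2$, and so is $|G|^2/p$. The growth bound and the Cauchy--Schwarz inequality show that the replacement has mean squared error $O(p^{-1/2})$.

Let $X'$ be an independent copy of $X$. The Hermite expansion of $F$ starts at degree two. By Mehler's formula, the mean over $G$ of the product of the new functions at $X$ and $X'$ is $O\{(X_\perp\T X'_\perp)^2/p^2\}$. This has $L^2$ norm $O(1/p)$ by C2. Also $\Psi(X,t)\T\Psi(X',t)$ has $L^2$ norm $|E\Psi\Psi\T|\prec\sqrt p$. The mean square of the replaced inner product is therefore $\prec p^{-1/2}$.
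\end{proof}

Write $\Delta_a=\Delta_{\xi,B^\circ,a}$ at the true $\xi$. We apply the lemma three times.

First take $F=\Delta$ and $\Psi=\Psi_{\theta^\circ}$. The $2J$ link rows of the matrix in the lemma each have norm $\prec1$. The index rows are submatrices of $E\{\varphi(U)XX\T\}$, where $\varphi$ is a component of $\sum_td_1\nabla g_t$. This function is bounded, and has mean zero by (\ref{orth}). So $E\{\varphi(U)X\T AX\}=O(|A|)$ by C2, and the index rows together have norm $O(1)$. Hence $|\ip{\Psi_{\theta^\circ},\Delta_a}|$ is polynomially small in $L^q$.

Second, take $F=\Delta$ and let $\Psi$ be any single function of norm one. This shows that $\|\int\Delta_a\,d\mu_{B^\circ}\|$ is polynomially small.

Third, take $\Psi=1$, and let $F$ be $\sigma_t^2(x)\pi_tW_k^2$ minus its mean over $Z$. This shows that replacing $Z$ by $a\T X$ in (\ref{Vk}) has a polynomially small effect in $L^q$.

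Add the functions of $a$ from the first and third applications, for every $\xi\in\Xi$, to the list in (\ref{exc}). The bound on the measure still holds. Rounding the true $\xi$ to $\Xi$ costs $O_\prec(1/n)$, so both quantities are polynomially small at every $a\notin\mathcal E_n(Q)$.

\emph{(iii) Conclusion.} All parameter estimates have error $\prec\eps$. By (ii) and (\ref{reg}), the projection and the centring in Step 4 are negligible, so $\|W-W_k(U,a\T X,t)\|\to0$. Also $\wh m-m$ has fourth moment norm $\prec\eps$. Thus $\var\,\psi=V_k+o(1)$, which proves the first claim.

Let $k=0$, and let $W^*$ be the population version of the IMP weight, so that $\pi W^*-\chi$ is orthogonal to $\wh\Psi$. The linear form $\wh a\T x$ is a bounded combination of $\wh B\T x$ and the lower $p-d$ coordinates of $x$. By C3(c) and truncation, $W_0$ is therefore within $o(1)$ of some $W'$ in the span of $\wh\Psi$. Then
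\[
c\|W'-W^*\|^2\le\ip{\pi W'-\chi,W'-W^*}\le\{\|\wh\Pi\Delta_a\|+o(1)\}\|W'-W^*\| .
\]
By (ii), $\|\wh\Pi\Delta_a\|\to0$. So the summands of $\wh D_0$ and $\wh D_{\rm IMP}$ differ by $o(1)$ in $L^2$. Both biases are $o(n^{-1/2})$, and the second claim follows. \qed

\subsection{Proof of Theorem \ref{th3}}

Here $U=B_*\T X$, $Z=a\T X$ and $D_*=E\{g_1(U)-g_0(U)\}$. We discard an event of vanishing probability so that $|B_L|\prec\eps$. Then $D=D_*+O_\prec(\eps^2)$ under $\mathbb P_0$.

\emph{(i) The least favourable alternative.} Fix a real $\delta$. Give $X$ the density $1+\delta n^{-1/2}\{g_1(U)-g_0(U)-D_*\}$ relative to the normal law. Add to $m$ the function $\delta\sigma^2n^{-1/2}W_k(U,Z,t)$, truncated at $\pm1$. The score of this perturbation is
\[
\delta\big[g_1(U)-g_0(U)-D_*+W_k(U,Z,T)\{Y-m(X,T)\}\big],
\]
with variance $\delta^2V_k$. The usual second order expansion shows that, given $(a,B)$, the log likelihood ratio tends in law to $N(-\delta^2V_k/2,\delta^2V_k)$ under $\mathbb P_0$. The definition of the weights gives $\ip{\chi,W_k}=\ip{\pi,W_k^2}$. Under the alternative, therefore,
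\begin{equation}\label{shift}
D=D_*+\delta V_k/\sqrt n+o(n^{-1/2}).
\end{equation}
Honesty says nothing about this alternative, because its $Q$ determines $a$. We construct a mixture $\mathbb P_\delta$ of laws in $\mathcal P_N$ with the same limiting likelihood ratio and the same shift (\ref{shift}), but under which the instrumental direction is exceptional with vanishing probability.

In the laws constructed below, $m$ is within $O_\prec(\eps)$ of $g_t(U)$, so $|B^\circ-B_*|\prec\eps$ by C3(b). Fix $Q$. Up to a rotation, the map from $a$ to the instrumental direction of $B_*\rho+sa$ is the normalization of an affine map within $O_\prec(\eps)$ of the identity. It is a diffeomorphism with Jacobian $\{1+O_\prec(\eps)\}^p\to1$. The values of $a$ that lead into $\mathcal E_n(Q)$ thus have $\mu_{B_*}$-measure at most $2\exp(-p^\gamma)$.

\emph{(ii) The case $k=0$.} Write $\delta\sigma^2W_0=c_0(U,t)-\delta\sigma^2\tau\T\nabla g_t(U)\,a\T X$. Keep the covariate density of (i), and take the mean
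\[
g_t(\wt B\T X)+n^{-1/2}c_0(U,t),\qquad\wt B=B-\delta\sigma^2n^{-1/2}a\tau\T .
\]
By Taylor expansion this differs from the mean in (i) by $o(n^{-1/2})$ in $L^2$. The two sample laws are then within $o(1)$ in total variation, and (\ref{shift}) holds. Now $Q$ is a function of $\wt B$. The first $d$ coordinates of $a$ vanish, so given $a$ the law of $\wt B$ is within $O(1/\log n)$ of that of $B$ in total variation. The pair $(a,Q)$ is thus within $o(1)$ of an independent pair, and the exceptional event has vanishing probability.

\emph{(iii) The case $k\ge2$.} Choose $\gamma'\in(1-1/k,\gamma)$ and put $\varrho=p^{(\gamma'-1)/2}$, so that $\varrho^{-2k}=o(p)$. Given $a$, draw $b$ from $\mu_{B_*}$ conditioned on $\varrho\le a\T b\le\varrho(1+1/p)$. Write $\delta\sigma^2W_k=\sum_{j\le k}c_j(U,t)H_j(Z)$, where the $c_j$ are bounded. Keep the covariate density of (i), and add to $m$ the function
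\[
f_b=n^{-1/2}\sum_{j\le k}\varrho^{-j}c_j(U,t)H_j(b\T X),
\]
truncated at $\pm1$. Its fixed moment norms are $O(\eps)$, so the effect of truncation is smaller than any power of $1/n$. Its $j=0$ term is the same as in (i), and (\ref{shift}) holds.

The law $Q$ is a function of $(b,B)$. Given these, $a$ is uniform on a band of measure at least $\exp(-Cp^{\gamma'})$. The exceptional event therefore has probability at most $2\exp(Cp^{\gamma'}-p^\gamma)\to0$.

To compare the mixture with (i), we use a second moment argument of the kind used for spiked tensors by Montanari et al.\ (2015). Condition on $(a,B)$. Take as reference the law with perturbed covariates and unperturbed means. Let $\Lambda_b$ be the likelihood ratio for $f_b$, and $\Lambda_*$ the one for the perturbation $f_*$ in (i). Normality of the errors gives
\[
E\Lambda_b\Lambda_{b'}=\big[E\exp\{(f_bf_{b'})(X,T)/\sigma^2\}\big]^n=\exp\{K(b,b')+o(1)\},
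\]
where $K(b,b')=n\ip{\pi f_b,f_{b'}}/\sigma^2$ is computed under normal covariates and without truncation. The error is uniform, being $O(p^2/n+p/\sqrt n)$. The same formula holds with $*$ in place of either index.

Write $b=\omega a+(1-\omega^2)^{1/2}u$, where $u$ is uniform on the unit vectors orthogonal to $B_*$ and $a$. The addition formula reads
\[
H_j(b\T X)=\sum_{l\le j}\binom jl^{1/2}\omega^{j-l}(1-\omega^2)^{l/2}H_{j-l}(Z)H_l(u\T X).
\]
Since $\omega/\varrho=1+O(1/p)$, the terms of $\sqrt nf_b$ with $l=0$ equal $\sqrt nf_*+o(1)$. The terms with $l\ge1$ have coefficients $O(\varrho^{-l})$. The propensity score depends only on $(U,Z)$, which is independent of $(u\T X,u'^{\rm T}X)$. Consequently $K(b,*)=K(*,*)+o(1)$, and
\[
K(b,b')=K(*,*)+o(1)+O\Big(\sum_{l=1}^k\varrho^{-2l}|u\T u'|^l\Big).
\]
For independent $u$ and $u'$, the variable $S=\sqrt p\,u\T u'$ is uniformly sub-Gaussian. As $k\ge2$, we have $\varrho^{-2}=o(\sqrt p)$, so the last sum is $o(1)(|S|+S^2)$. The expectation of the exponential of any constant multiple of this sum tends to one. It follows that $E(\int\Lambda_b-\Lambda_*)^2\to0$, where the integral is over $b$ given $a$. The mixture is thus within $o(1)$ of the alternative in (i) in total variation.

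\emph{(iv) Conclusion.} We follow the argument of Pfanzagl (1970) for median unbiased estimators. Honesty gives $\mathbb P_\delta(\wh D\le D)\to1/2$. Let $\delta>x/V_k$. By (\ref{shift}), the event $\{\sqrt n(\wh D-D_*)\le x\}$ has $\mathbb P_\delta$-probability at most $1/2+o(1)$. Apply the Neyman--Pearson lemma to the joint laws of $(a,B)$ and the data. The $\mathbb P_0$-probability of the event is at most $\Phi(\delta V_k^{1/2})+o(1)$. Letting $\delta$ decrease to $x/V_k$ gives the bound $\Phi(xV_k^{-1/2})$. Negative $\delta$ gives the same bound for $\{\sqrt n(\wh D-D_*)\ge-x\}$. The two events cover the sample space, so their intersection has limiting probability at most $2\Phi(xV_k^{-1/2})-1$. This bound is continuous in $x$, so $D_*$ may be replaced by $D$. \qed

\end{document}
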